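# Robust Mutual Exclusion Invariants in Temporal Planning: From Pairwise Tests to Ackermann-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bernardini, Fagnani and Smith certify mutual exclusion invariants of temporal domains by combining a test on the instantaneous actions with a sufficient hypothesis on the durative ones. We study the weakest hypothesis that can serve this purpose, which we call *robustness*. As in their canonical form, durations are unconstrained and actions may overlap themselves. Suppose that the start fragments pass the same test as the instantaneous actions. If the test is strong safety, robustness is exactly a condition on single actions and pairs. If the test admits only irrelevant and balanced actions, robustness for one instantiation of a template is decided by reachability in a graph of quadratic size. For two instantiations considered together, it is Ackermann-complete, and it becomes undecidable if the start fragments need only be strongly safe. The two tractable tests certify domains missed by all the ground criteria of their 2017 paper. For quantifier-free schemas and sufficiently many objects, both run in polynomial time without grounding.

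## 1. Introduction

This paper examines how far the invariance criteria of Bernardini, Fagnani and Smith (2017), henceforth BFS, can be improved. A mutual exclusion invariant says that no two atoms of a given set ever hold together. For example, a truck is at one location, or moving, or parked. A *template* describes one such set, called an *instantiation*, for each truck.

Two of the main criteria of BFS have the same shape. Their Theorem 49 assumes that the instantaneous actions are *strongly safe*. It then requires the durative actions to be protected by their over all conditions and to be unable to end together harmfully. Their Corollary 57 assumes that the instantaneous actions are *irrelevant or balanced*, which we shorten to *conservative*. It then admits durative actions of *type (a)*, which remove an atom of the instantiation at the start and supply one at the end. In both results, the hypothesis on the durative actions is sufficient but not necessary. (Numbers and comparisons refer to the 2017 preprint; a journal version appeared in 2018.)

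### 1.1. Motivations

A result of this shape has a unique best form. Call a set of durative actions *robust* if it preserves the invariant together with any instantaneous actions that pass the test. Every admissible hypothesis on the durative actions implies robustness, and robustness is itself admissible. The two criteria can therefore be improved exactly as far as robustness can be recognised.

Robustness might be expected to be easy in both cases, because the instantaneous actions can rearrange nearly the whole state between any two events. We show that the two cases differ sharply. Conservative actions cannot refill an empty instantiation, and two such bits of memory are enough to control a counter machine.

### 1.2. Contributions of the paper

For $m$ ground durative actions, with unconstrained durations and self-overlap allowed, we prove the following.

| Instantaneous actions | Start fragments | Instantiations | Deciding robustness |
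|---|---|---|---|
| strongly safe | strongly safe | any number | $O(m^2)$ checks on single actions and pairs (Theorem 9) |
| conservative | conservative | one | $O(m^2)$ checks and a graph search; NL-complete (Theorem 12, Corollary 16) |
| conservative | conservative | two or more | Ackermann-complete (Theorem 14) |
| conservative | strongly safe | two or more | undecidable (Theorem 14) |

On the theoretical side, pairwise reasoning is complete in the first row. In the second, no inspection of subsets of bounded size is complete. In the last two, no primitive recursive test is complete, even when one schema is of type (a) and all the others are strongly safe. If self-overlap is forbidden, the last two problems are PSPACE-complete.

On the practical side, the first two rows give tests that accept simple domains rejected by all the ground criteria of BFS. Their quadratic dependence on $m$ is essentially optimal under the Strong Exponential Time Hypothesis (Proposition 13). For quantifier-free schemas and sufficiently many objects, they need no grounding (Theorem 18).

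### 1.3. Organisation of the paper

Section 2 fixes the semantics and Section 3 introduces robustness. Sections 4 and 5 give the two exact tests. Section 6 contains the lower bounds, and Section 7 lifts the tests to schemas. Sections 8 and 9 discuss related and future work. The technical proofs are in the Appendix.

## 2. Executions and Templates

### 2.1. Actions and executions

A *state* is a subset of a finite set of atoms. An instantaneous action $f$ has a set of literals $Pre(f)$ and sets of atoms $Add(f)$ and $Del(f)$. Put
$$Post(f)=Add(f)\cup\{\neg p: p\in Del(f)\setminus Add(f)\}.$$
Two such actions *interfere* if one adds or deletes an atom occurring in the precondition of the other, or if one adds an atom that the other deletes.

A durative action $a$ consists of two instantaneous *fragments* $a^{st}$ and $a^{end}$ and a set $Inv(a)$ of over all literals. We extend all this notation to collections by taking unions, and put $\xi(s,H)=(s\setminus Del(H))\cup Add(H)$.

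**Definition 1 (Execution).** An *execution* is a sequence $s_0,H_1,s_1,\dots,H_n,s_n$. Each *happening* $H_i$ is a finite collection of pairwise non-interfering members. A member is an instantaneous action, the start of a new occurrence of a durative action, or the end of a running occurrence. Let $R_i$ be the occurrences running after $H_i$, with $R_0=\emptyset$. We require
$$s_{i-1}\models Pre(H_i),\qquad s_i=\xi(s_{i-1},H_i),\qquad s_i\models Inv(R_i).$$
A *plan* is an execution with $R_n=\emptyset$.

This is the semantics of PDDL2.1 (Fox and Long, 2003) with arbitrary positive durations. Two occurrences of the same action count as distinct, also when interference is tested.

We often use *serialisability*. Let $H$ be a happening applicable in $s$, let $H'\subseteq H$, and put $u=\xi(s,H')$. By non-interference, $H\setminus H'$ is applicable in $u$ and leads to $\xi(s,H)$. No effect of $H'$ is undone by $H\setminus H'$, so

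$$\text{every literal true in both } s \text{ and } \xi(s,H) \text{ is true in } u. \tag{1}$$

### 2.2. Templates and safe actions

A template lists relations, each with $k$ *fixed* arguments in a specified order and at most one *counted* argument. An instantiation binds the fixed arguments to $k$ distinct objects and contains the resulting atoms for all values of the counted argument.

At the ground level we work with an arbitrary family $\mathcal Z$ of sets of atoms, such as some or all of the instantiations of a template. The *weight* of $Z\in\mathcal Z$ in $s$ is $w_Z(s)=|s\cap Z|$, and $w(s)$ is the vector of weights. A state is *legal* if every weight is at most one.

**Definition 2 (Strongly safe and conservative actions).** An instantaneous action $f$ is:

- *strongly safe* if, for each $Z\in\mathcal Z$, it never leads from weight at most one to weight at least two;
- *conservative* if, for each $Z\in\mathcal Z$, either it adds no atom of $Z$, or it adds exactly one atom $q\in Z$ and requires an atom $p\in Z$ with $p=q$ or $p\in Del(f)$.

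The two classes are denoted by $\mathcal S$ and $\mathcal C$.

Conservative actions never increase a weight, so $\mathcal C\subseteq\mathcal S$. Apart from actions inapplicable in all legal states, they are the irrelevant and balanced actions of BFS.

### 2.3. Running Example: Trucks

**Example 1.** For each truck $x$, consider the instantiation formed by `moving(x)`, `parked(x)` and all atoms `at(x,y)`. We use the following schemas, in which $d$ is a driver.

| Schema | At start | Over all | At end |
|---|---|---|---|
| `move(x,y,z)` | require and delete `at(x,y)` | | add `at(x,z)` |
| `drive(x,y,z)` | require and delete `at(x,y)`, add `moving(x)` | `moving(x)` | delete `moving(x)`, add `at(x,z)` |
| `park(x,y,d)` | | `at(x,y)` | delete `at(x,y)`, add `parked(x)` |

Every start is conservative and no end is strongly safe. Only `move` is of type (a).

## 3. Robust Invariants

Throughout, $D$ is a finite set of ground durative actions and $\mathcal E$ is $\mathcal S$ or $\mathcal C$. Executions use the actions of $D$ and instantaneous actions from $\mathcal E$.

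**Definition 3 (Robustness).** $D$ is *$\mathcal E$-robust* for $\mathcal Z$ if every plan that begins in a legal state visits only legal states. $D$ has *$\mathcal E$-starts* if $a^{st}\in\mathcal E$ for every $a\in D$.

Thus $D$ is robust precisely when the invariant holds for every choice of instantaneous actions in $\mathcal E$, legal initial state and goal. Robustness for each $\{Z\}$ separately implies robustness for $\mathcal Z$.

The *jump* from $s$ to $s'$ is the action that requires all literals true in $s$, adds $s'\setminus s$ and deletes $s\setminus s'$. It can be appended to an execution ending in $s$ whenever $s'$ satisfies the over all conditions of the running occurrences.

**Lemma 4.** *A jump between legal states $s$ and $s'$ is strongly safe. It is conservative if $w(s')\le w(s)$.*

*Proof.* The jump is applicable only in $s$, which gives the first claim. Suppose that $w(s')\le w(s)$ and that the jump adds $q\in Z$. Then $s\cap Z=\{p\}$ for some $p\ne q$, and the jump requires and deletes $p$. ∎

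A *violation* is an execution that begins in a legal state and in which exactly the last state is illegal. It is *normal* if each happening is a single instantaneous action, or consists only of starts, or consists only of ends.

**Lemma 5.**

1. *If $D$ is not $\mathcal E$-robust, there is a normal violation.*
2. *If $D$ has $\mathcal E$-starts and there is a violation, then $D$ is not $\mathcal E$-robust.*
3. *If $D$ has $\mathcal E$-starts, the last happening of a normal violation consists of ends, and one or two of them already produce an illegal state.*

**Definition 6 (Enabling).** Let $R$ be a collection of running occurrences. Let $H$ consist either of starts or of ends of members of $R$, and let $R'$ be the collection running afterwards. A state $s$ *enables $H$ in $R$* if $s$ is legal, the members of $H$ are pairwise non-interfering, $s\models Inv(R)\cup Pre(H)$, and $\xi(s,H)\models Inv(R')$.

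Put
$$Req(R,H)=Inv(R)\cup Pre(H)\cup\big(Inv(R')\setminus Post(H)\big).$$

**Lemma 7.**

1. *A legal state $s$ enables $H$ in $R$ if and only if the members of $H$ are pairwise non-interfering, $Post(H)\cup Inv(R')$ is consistent, and $s\models Req(R,H)$.*
2. *Suppose that $s$ enables a collection $H$ of strongly safe starts in $R$. For $H_0\subseteq H$ and $R_0\subseteq R$, the state $u=\xi(s,H\setminus H_0)$ enables $H_0$ in $R_0$, with successor $\xi(s,H)$. If the starts are conservative, then $w(u)\le w(s)$.*

*Proof.* The successor satisfies $Post(H)$ and agrees with $s$ on all other atoms, which gives 1. Item 2 follows from serialisability and (1). ∎

Our tests ask for an enabling state, sometimes with an upper bound on $s\cap Z$, and sometimes with one atom $p$ that must survive the happening. Let $s^-$ be the set of positive atoms of $Req(R,H)$. By Lemma 7, it is enough to try $s^-$ and the states $s^-\cup\{p\}$. Each such *local check* takes time polynomial in the size of $\mathcal Z$ and of the at most two actions involved.

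## 4. The Exact Condition for Strongly Safe Actions

**Definition 8 (Starting, overlapping and colliding).**

- An action $a$ is *startable* if some state enables $\{a^{st}\}$ in $\emptyset$.
- Actions $a$ and $b$ *can overlap* if some state enables $\{a^{st},b^{st}\}$ in $\emptyset$, or if one of them, say $a$, is startable and some state enables $\{b^{st}\}$ in $\{a\}$.
- A collection $G$ of one or two actions *collides at $s$* if $s$ enables the ends of all its members in $G$ and the successor is illegal. It *collides* if it does so at some state.

**Theorem 9.** *Let $\mathcal Z$ be any family and let $D$ have $\mathcal S$-starts. Then $D$ is $\mathcal S$-robust if and only if:*

1. *no startable action collides; and*
2. *no two actions that can overlap collide.*

*This is decided by $O(|D|^2)$ local checks.*

The right isolation hypothesis of BFS inspects the over all conditions and the ends of a pair. Theorem 9 also asks whether the two actions can both be started.

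**Example 2.** The groundings of `drive` and `park` are $\mathcal S$-robust. The only colliding pairs are drives of the same truck to different destinations. One cannot start during the other, because `at(x,y)` excludes `moving(x)`. They cannot start together, because their starts either interfere or require two different locations.

None of the four ground criteria of BFS applies. Corollary 24 needs strongly safe ends, and Corollary 57 needs type (a). Theorem 49 fails because two drives are not right isolated. Theorem 51 fails because two `park` actions can intertwine.

**Remark 10.** Theorem 49 of BFS admits a start that is not strongly safe only when negative over all conditions on template atoms protect it (see their Proposition 47). For domains without such conditions, Theorem 9 therefore accepts everything that Theorem 49 accepts.

## 5. The Exact Condition for Conservative Actions and One Instantiation

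Let $\mathcal Z=\{Z\}$. Call a state *empty* or *full* if its weight is zero or one, respectively. Conservative actions cannot make an empty state full, so we must determine which actions can be running in a full state. We write this fact as $\langle a,\bullet\rangle$. We write $\langle a,b\rangle$, an unordered pair, for the fact that $a$ and $b$ can be running together.

**Definition 11 (Derivable facts).** The *derivable* facts are generated by four rules.

- **(R1)** Derive $\langle a,\bullet\rangle$ if some state enables $\{a^{st}\}$ in $\emptyset$ with a full successor.
- **(R2)** Derive $\langle a,b\rangle$ if some state enables $\{a^{st},b^{st}\}$ in $\emptyset$, or if $a$ is startable and some empty state enables $\{b^{st}\}$ in $\{a\}$.
- **(R3)** From $\langle a,\bullet\rangle$ derive $\langle a,b\rangle$ if some state enables $\{b^{st}\}$ in $\{a\}$.
- **(R4)** From $\langle a,b\rangle$ derive $\langle b,\bullet\rangle$ if some empty state enables $\{a^{end}\}$ in $\{a,b\}$ with a full successor.

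Alternating (R3) and (R4) describes a relay, in which each action refills $Z$ after the next one has started.

**Theorem 12.** *Let $\mathcal Z=\{Z\}$ and let $D$ have $\mathcal C$-starts. Then $D$ is $\mathcal C$-robust if and only if none of the following holds:*

- **(V1)** *a startable action collides at an empty state;*
- **(V2)** *some $\langle a,\bullet\rangle$ is derivable and $a$ collides;*
- **(V3)** *some $\langle a,b\rangle$ is derivable and $\{a,b\}$ collides at a state $s$ with $s\cap Z\subseteq Inv(a)\cup Inv(b)$.*

*This is decided by $O(|D|^2)$ local checks and a search in a graph of size $O(|D|^2)$.*

Corollary 57 of BFS is proved one instantiation at a time, and its hypotheses make all starts conservative. Applied to each instantiation, Theorem 12 therefore accepts everything that Corollary 57 accepts.

**Example 3.** The groundings of `move` and `park` are not $\mathcal S$-robust, since `move` collides. They are $\mathcal C$-robust for each truck. Indeed, a `move` of that truck leaves the instantiation empty and cannot start with or during another of its actions. Among the actions of the truck, only `park` therefore occurs in derivable facts, and neither one nor two `park` actions collide. Again, none of the four criteria of BFS applies.

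**Proposition 13.** *Assume the Strong Exponential Time Hypothesis. For no $\varepsilon>0$ can the problem of Theorem 9, or that of Theorem 12, be decided in time $m^{2-\varepsilon}n^{O(1)}$ for $m$ actions over $n$ atoms.*

## 6. Conservative Actions and Two Instantiations

Theorem 12 lets the instantaneous actions change all other instantiations at will. Corollary 57 assumes more, namely that they are conservative for every instantiation. Our main result gives the cost of using that assumption fully.

We use the class of problems solvable in time $F_\omega(\pi(n))$, where $F_\omega$ is the Ackermann function and $\pi$ is primitive recursive. Completeness is under primitive recursive reductions (Schmitz, 2016). An Ackermann-complete problem is decidable but has no primitive recursive algorithm.

**Theorem 14.** *Consider the problem of deciding, given ground $D$ and $\mathcal Z$, whether $D$ is $\mathcal C$-robust for $\mathcal Z$.*

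1. *For $D$ with $\mathcal C$-starts, it is Ackermann-complete.*
2. *For $D$ with $\mathcal S$-starts, it is undecidable.*
3. *If plans may not contain overlapping occurrences of the same ground action, both problems are PSPACE-complete.*

*The lower bounds hold when $\mathcal Z$ consists of the two instantiations of one template over two objects, each with two atoms. They use no negative conditions or quantifiers. One durative schema is of type (a), and all the others are strongly safe.*

### 6.1. Counter machines

A counter machine $M$ has finitely many control states, including distinct states $q_0$ and $q_f$. Its transitions are labelled $\mathrm{nop}$, $\mathrm{inc}_i$, $\mathrm{dec}_i$ or $\mathrm{zero}_i$. Counters start at zero and cannot become negative. We use two known results.

- Under the *exact* semantics, $\mathrm{zero}_i$ requires counter $i$ to be zero. Reachability of $q_f$ from $q_0$ is undecidable (Minsky, 1967).
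- Under the *reset* semantics, $\mathrm{zero}_i$ sets counter $i$ to zero. Reachability of $q_f$ from $q_0$ is Ackermann-hard (Schnoebelen, 2010).

We may assume that no transition enters $q_0$ or leaves $q_f$. We may also assume that all counters are zero at $q_f$, by appending for each $i$ a $\mathrm{dec}_i$ loop followed by $\mathrm{zero}_i$.

### 6.2. The construction

We build $D_1(M)$ for the reset semantics and $D_2(M)$ for the exact semantics. First form a directed graph $\Gamma$ by replacing each transition with a path. Its inner vertices are new and carry the following labels, in order. Control states carry no label.

| Transition | $D_1(M)$ | $D_2(M)$ |
|---|---|---|
| nop | skip, skip | skip, skip |
| inc$_i$ | give, put$_i$ | borrow$_i$, take, give, put$_i$ |
| dec$_i$ | get$_i$, take | get$_i$, take, give, repay$_i$ |
| zero$_i$ | get$_i$, test$_i$ | get$_i$, test$_i$ |

The graph has no loops, no cycles of length two, and no three edges of the form $v\to v'$, $v'\to u$, $v\to u$.

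Let $Z_1=\{p,p'\}$ and $Z_2=\{r,r'\}$. A fragment *consumes* $p$ if it requires and deletes $p$. It *produces* $p$ if it adds $p$ and deletes $p'$. The same terms apply to $r$ and $r'$. There are three kinds of durative action.

- Each vertex $v$ has a *control action* $c_v$, which consumes $p$ at the start and produces $p$ at the end. There are two exceptions: the start of $c_{q_0}$ does not mention $Z_1$, and the end of $c_{q_f}$ adds $p$ without deleting $p'$. In addition:
  - if $v$ is labelled give, the end produces $r$;
  - if $v$ is labelled take, the start consumes $r$;
  - if $v$ is labelled get$_i$ or borrow$_i$, the start deletes $r$ and $r'$.
- Each counter has a *deposit* $e_i$, which consumes $r$ at the start and produces $r$ at the end.
- In $D_2(M)$ only, each counter has a *loan* $l_i$, which produces $r$ at the start and consumes $r$ at the end.

Every fragment both adds and deletes a further atom $h$, so no two fragments can occur together. Each action $b$ adds its own guard atom $g_b$ at the start and has $Inv(b)=\{g_b\}$. We make a fragment of another action *barred by $b$* by letting it delete $g_b$. It then cannot occur while $b$ is running. The bars are as follows.

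- **(B1)** For $u\ne v$, the start of $c_v$ is barred by $c_u$ unless $u\to v$. The end of $c_v$ is barred by $c_u$ unless $v\to u$.
- **(B2)** The fragments $e_i^{st}$, $e_i^{end}$, $l_i^{st}$ and $l_i^{end}$ are barred by every $c_v$ whose vertex is not labelled put$_i$, get$_i$, borrow$_i$ and repay$_i$, respectively.
- **(B3)** If $v$ is labelled test$_i$, the start of $c_v$ is barred by $e_i$ and $l_i$. The start of $c_{q_0}$ is barred by all deposits and loans.

The only fragment that is not strongly safe is the end of $c_{q_f}$, and this action is of type (a). In $D_1(M)$, no start adds an atom of $Z_1\cup Z_2$, so all starts are conservative.

A violation will force a relay of control actions along a path of $\Gamma$. The number of running deposits then bounds each counter from below, and the number of running loans bounds it from above.

**Proposition 15.** *For $\mathcal Z=\{Z_1,Z_2\}$, the set $D_1(M)$ fails to be $\mathcal C$-robust if and only if $M$ reaches $q_f$ under the reset semantics. The same holds for $D_2(M)$ and the exact semantics. When robustness fails, some plan witnesses this using just one instantaneous action, `flip`, which consumes $p$ and adds $p'$.*

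### 6.3. Consequences

**Corollary 16.** *The problem of Theorem 12 is NL-complete. Moreover, in its setting there are arbitrarily large non-robust sets $D$ all of whose proper subsets are robust.*

**Remark 17.** The lower bounds also constrain criteria for ordinary invariance. Suppose that a sound criterion accepts every domain whose durative actions are $\mathcal C$-robust and whose instantaneous actions are conservative. By Proposition 15, it accepts $D_j(M)$ together with `flip` exactly when $M$ does not reach $q_f$. It is therefore not computable, and not primitive recursive even on domains with conservative starts.

## 7. Robustness of Action Schemas

As in BFS, schemas contain no constants and are grounded injectively.

**Theorem 18.** *Let $\mathcal T$ be a template with $k$ fixed arguments. Let $D$ consist of all groundings, over a set $\mathcal O$ of objects, of quantifier-free schemas with at most $\nu$ variables each. Suppose that $|\mathcal O|\ge 2\nu+k+2$. The following can be decided in time polynomial in the size of the schemas and of $\mathcal T$, by a computation independent of $\mathcal O$:*

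1. *$\mathcal S$-robustness for the family of all instantiations, provided $D$ has $\mathcal S$-starts;*
2. *$\mathcal C$-robustness for a single instantiation, provided $D$ has $\mathcal C$-starts.*

**Remark 19.** The proof propagates forced equalities between variables, and this cannot be omitted. Let `hop(x,y,z)` require `at(x,y)` over all and replace it by `at(x,z)` at the end. Two copies appear incompatible if only $x$ is identified, but they collide once $y$ is identified as well. Read literally, the lifted unreachability test in Section 8.2 of the BFS preprint identifies only fixed arguments and accepts this schema. For this reason, our comparisons are with their ground results.

## 8. Related Work

### 8.1. Invariant synthesis

The closest work is that of Bernardini, Fagnani and Smith (2017, 2018), from which we take the semantics, the templates and the classes of actions. It extends the balance test of Helmert (2009). Related tests for classical planning are developed by Fišer and Komenda (2018) and Fišer (2020).

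Theorem 51 of BFS has a different shape from the criteria studied here, since its hypothesis depends on which instantaneous actions are present. It can certify domains that are not robust, although BFS report that its check was never needed in their experiments. The algorithm of Rintanen (2014) uses durations and the initial state, so it too can find invariants that are not robust. These methods give sufficient conditions. We know of no earlier exact characterisation of robustness.

Deriving facts about pairs, as in Definition 11, is in the tradition of planning graphs (Blum and Furst, 1997) and of the mutual exclusions between actions and propositions of Smith and Weld (1999). What is new here is its exactness in Theorem 12. Verifying a component against every environment that obeys a given restriction is the rely-guarantee idea of Jones (1983).

### 8.2. Complexity of temporal planning

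Rintanen (2007) and Gigante et al. (2022) prove lower bounds for temporal plan existence, including, in the latter work, undecidability with self-overlap. The idea of storing information in running actions comes from that literature. Those results concern a given initial state and a closed set of actions. Our simulation must work from every legal state, without durations, and despite arbitrary conservative interference.

Simulating counters with errors in a controlled direction is a standard technique for reset nets and lossy machines (Dufourd et al., 1998; Schnoebelen, 2010). Our upper bound follows the method of controlled bad sequences (Figueira et al., 2011).

## 9. Conclusions and Future Work

We have determined the best forms of two criteria of BFS, under the assumption that start fragments pass the same test as instantaneous actions. For strongly safe actions, the best form is pairwise. For conservative actions, it is tractable one instantiation at a time and Ackermann-complete for two together. The separate treatment of instantiations in BFS is thus essential to an efficient exact test of this kind.

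We leave open the case of one instantiation with unrestricted starts. Under duration constraints our tests remain sufficient, but we do not claim that they are necessary. Their effect on benchmark domains remains to be measured.

## Appendix: Proofs

**Proof of Lemma 5.**

*Item 1.* Take a plan that begins in a legal state and visits an illegal one. Divide a happening into two consecutive parts, with all its ends in the first and all its starts in the second. The occurrences running between the parts are those running both before and after the original happening. Their over all conditions hold by (1), so the result is an execution. Repeat until every happening has normal form, and stop at the first illegal state.

*Item 2.* An occurrence of $a$ that is running at the end of an execution can be *erased*, by replacing its start with the instantaneous action $a^{st}\in\mathcal E$. This changes no state and only removes over all conditions. Erasing all running occurrences turns a violation into a plan.

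*Item 3.* By serialisability, a happening of strongly safe members preserves legality. The last happening therefore consists of ends. Let $p,q$ be distinct atoms of some $Z$ in the last state. For each of them that is added by this happening, select an end that adds it. At least one end is selected. If $p$ or $q$ is not added, it was already true and no end deletes it. Hence the selected ends alone make both true. ∎

**Proof of Theorem 9.** Suppose that a startable action, or a pair that can overlap, collides at $s$. Start its members as in Definition 8, using the first enabling state as the initial state and jumping to the second if there is one. Then jump to $s$ and end them all. Each jump connects legal states that satisfy the current over all conditions, so it is available by Lemma 4. The resulting plan reaches an illegal state.

Conversely, suppose that $D$ is not robust. By Lemma 5, some normal violation contains a collection $G$ of one or two occurrences that collides at its last legal state. By Lemma 7(2), every action occurring in this violation is startable. If $G$ has two members, apply Lemma 7(2) to the happening in which the later one starts, or both start. This shows that they can overlap. ∎

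**Proof of Theorem 12.** We first show that derivable facts are realised by executions through legal states. For $\langle a,\bullet\rangle$, the execution ends in a full state with exactly $a$ running. For $\langle a,b\rangle$, it ends with exactly $a$ and $b$ running.

For (R1) and the first case of (R2), begin in the enabling state. For the second case of (R2), start $a$, jump to the empty enabling state, and start $b$. For (R3), jump from the full state to the enabling state and start $b$. For (R4), jump to the empty enabling state and end $a$. No jump increases the weight, so all are conservative.

If (V1), (V2) or (V3) holds, start the action or realise the fact, jump to the state of collision, and end the running actions. This jump is also conservative. In (V1) its target is empty, and in (V2) its source is full. In (V3) any atom of $Z$ in the target is an over all condition, and so is already true. Hence $D$ is not robust.

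Conversely, take a normal violation. We claim that at each of its legal states:

- (a) $\langle a,b\rangle$ is derivable for any two running occurrences $a,b$;
- (b) if the state is full, $\langle a,\bullet\rangle$ is derivable for every running occurrence $a$.

Initially nothing is running. Consider a happening $H$ from $s$ to a legal state $s'$.

*$H$ is instantaneous.* The running occurrences are unchanged, and $s'$ is full only if $s$ is.

*$H$ consists of ends.* Claim (a) is inherited, and so is (b) unless $s$ is empty and $s'$ is full. In that case some $a^{end}\in H$ adds the atom of $s'\cap Z$, and no other atom of $Z$. Let $b$ be still running. By (1), $s$ enables $\{a^{end}\}$ in $\{a,b\}$, so (R4) gives $\langle b,\bullet\rangle$.

*$H$ consists of starts.* We use Lemma 7(2) throughout. If $s'$ is full, so is $s$. Claim (b) is then inherited for old occurrences and follows from (R1) for new ones. For two new occurrences, (a) follows from (R2). For an old $a$ and a new $b$, some state $u$ with $w(u)\le w(s)$ enables $\{b^{st}\}$ in $\{a\}$. If $u$ is empty, (R2) applies, since $a$ is startable. Otherwise $s$ is full and (R3) applies. This proves the claim.

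By Lemma 5, one or two running occurrences collide at the last legal state $s$. If a single occurrence collides at $s$, we obtain (V1) or (V2). Assume instead that $\{a,b\}$ collides at $s$ and neither member does alone.

Each of the two ends then adds at most one atom of $Z$. If an atom of $Z$ survived without being added, an end adding a different one would collide alone. The two ends therefore add different atoms of $Z$.

If $s\cap Z\subseteq Inv(a)\cup Inv(b)$, we have (V3). Otherwise $s\cap Z=\{p\}$, where $p$ is not an over all condition of $a$ or $b$. If $a^{end}$ required $p$, non-interference would prevent $b^{end}$ from adding or deleting $p$, and $b$ would collide alone. By symmetry, neither end requires $p$. The pair thus collides at the empty state $s\setminus\{p\}$, which gives (V3).

Finally, there are $O(|D|^2)$ facts and rule instances, and each rule has at most one derived premise. Derivability is therefore graph reachability. ∎

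**Proof of Proposition 13.** Under the hypothesis, no algorithm decides in time $m^{2-\varepsilon}d^{O(1)}$ whether two sets $U,V\subseteq\{0,1\}^d$ of size $m$ contain orthogonal vectors $u\in U$ and $v\in V$ (Williams, 2005).

Take $Z=\{p,q,q'\}$ and actions with empty start fragments. For $u\in U$, let $a_u$ require $p$ and all $x_j$ with $u_j=1$ over all, and let its end delete $p$ and add $q$. For $v\in V$, let $b_v$ require $p$ and all $\neg x_j$ with $v_j=1$ over all, and let its end delete $p$ and add $q'$.

The only collisions are those of pairs $\{a_u,b_v\}$ with $u$ and $v$ orthogonal. Such a pair can start together and end together without any instantaneous action. If there is no such pair, the set is $\mathcal S$-robust by Theorem 9, and hence $\mathcal C$-robust. ∎

**Proof of Proposition 15.**

*From a run to a plan.* A run reaching $q_f$ gives a path $q_0=v_0,\dots,v_n=q_f$ in $\Gamma$, possibly with repeated vertices. Begin in $\{p\}$ and start $c_{v_0}$. For $j=1,\dots,n$, start $c_{v_j}$, end $c_{v_{j-1}}$, and then act according to the label of $v_j$:

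- at put$_i$, start one $e_i$;
- at get$_i$, end one $e_i$ if the transition is $\mathrm{dec}_i$, and end all of them in succession if it is $\mathrm{zero}_i$;
- at borrow$_i$, start one $l_i$;
- at repay$_i$, end one $l_i$.

At each control state of $M$, the number of running $e_i$ equals counter $i$. In $D_2(M)$, so does the number of running $l_i$. Each consumption of $p$ or $r$ is supplied by the initial state or by the preceding production, and all bars are respected. In the end only $c_{q_f}$ is running and $p$ holds. Apply `flip` and end $c_{q_f}$. Both $p$ and $p'$ are now true.

*From a plan to a run.* Take a normal violation, by Lemma 5(1). Because of $h$, each happening has one member. The last must be the end of $c_{q_f}$, applied when $p'$ holds. Let $\theta$ be the last point before it at which no control action is running.

*Step 1: the happening after $\theta$ starts $c_{q_0}$.* Suppose that it starts another control action. Since no edge enters $q_0$, (B1) prevents $c_{q_0}$ from starting later. Let $\Phi$ be $w_{Z_1}$ plus the number of running control occurrences. After $\theta$, every control start lowers the weight by one, every control end raises it by at most one, and nothing else raises it. So $\Phi$ never increases. But $\Phi\le1$ at $\theta$ and $\Phi\ge2$ just before the last happening, a contradiction. By (B3), no deposit or loan is running when $c_{q_0}$ starts.

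*Step 2: the control actions follow a path.* Let $X$ be the set of vertices whose control actions are running, ignoring multiplicities. It is non-empty after $\theta$ and until the last happening.

By (B1), $X=\{v\}$ can change only to $\{v,v'\}$ with $v\to v'$. From that set, no third control action can start, since its vertex would need edges from both $v$ and $v'$. Nor can $c_{v'}$ end, since there is no edge $v'\to v$. The next value of $X$ is thus $\{v'\}$. Hence $X$ passes through
$$\{v_0\},\ \{v_0,v_1\},\ \{v_1\},\ \dots,\ \{v_n\}$$
along a path from $q_0$. By (B1), the last happening requires $X=\{q_f\}$. The path therefore spells a sequence of transitions of $M$ from $q_0$ to $q_f$.

*Step 3: deposits and loans change in a controlled way.* Call a period with $X=\{v\}$ a *visit* of $v$. Adjacent vertices never share a label mentioned in (B2). A fragment of a deposit or loan therefore occurs only during a visit with the matching label.

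During a visit of put$_i$, at most one $e_i$ starts, because this start empties $Z_2$ and nothing permitted during the visit refills it. Likewise, at most one $l_i$ ends during a visit of repay$_i$.

Next, let $v$ be labelled get$_i$ or borrow$_i$ and be followed by take. The start that brings $v$ into $X$ empties $Z_2$, and the first start of the take action needs $r$. The predecessor of $v$ is a control state of $M$, so no give action ends in between. Conservative actions cannot refill $Z_2$. Hence at least one $e_i$ ends, or at least one $l_i$ starts, respectively.

Let $E_i$ and $L_i$ count the running occurrences of $e_i$ and $l_i$. Together with (B3), we obtain the following changes between consecutive visits of control states of $M$. All other counts are unchanged.

| Transition | $E_i$ | $L_i$ (in $D_2(M)$) |
|---|---|---|
| inc$_i$ | rises by at most one | rises by at least one |
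| dec$_i$ | falls by at least one | falls by at most one |
| zero$_i$ | is zero afterwards | is zero before and afterwards |

*Step 4: the transitions form a run.* All counts start at zero. In $D_1(M)$, induction shows that the transitions form a reset run with counter values $x_i\ge E_i$. In particular, $x_i\ge E_i\ge1$ before a decrement.

In $D_2(M)$, induction gives an exact run with
$$E_i\le x_i\le L_i.$$
The left inequality justifies every decrement, and the right one justifies every zero test. In both cases $M$ reaches $q_f$. ∎

**Proof of Theorem 14.**

*Lower bounds.* Proposition 15 gives the lower bounds in items 1 and 2.

For item 3, simulate a linear bounded automaton with one counter for each pair of a tape cell and a symbol, keeping the head position in the control state. A step decrements the counter of the symbol read and increments that of the symbol written. No counter exceeds one, so the plan constructed for $D_1(M)$ has no self-overlap. The converse direction of Proposition 15 holds for all plans. This proves PSPACE-hardness.

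To obtain a template, use binary relations $P$ and $P'$ with both arguments fixed. Turn each action into a schema with variables $x,y$ by reading
$$p=P(x,y),\quad p'=P'(x,y),\quad r=P(y,x),\quad r'=P'(y,x),\quad g_b=G_b(x,y),$$
with $h$ nullary. Let every start also delete $G_b(y,x)$ for all $b$.

Over two objects there are two instantiations and two mirror copies of the construction. Actions of different copies never run together. The plan of Proposition 15 uses one copy. For the converse, define $\theta$ for the copy containing the last happening. No fragment of the other copy occurs after $\theta$, so Steps 1 to 4 are unchanged.

*Upper bound in item 1.* We use the following length function theorem (Figueira et al., 2011; see also Schmitz, 2016, Section 3.2). There is a primitive recursive $\pi$ with this property: if $\mathbf x_1,\dots,\mathbf x_K\in\mathbb N^n$ satisfy $\|\mathbf x_j\|_\infty\le j$, and $\mathbf x_j\not\le\mathbf x_{j'}$ whenever $j<j'$, then $K\le F_\omega(\pi(n))$.

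Suppose that $D$ is not robust, and put $m=|D|$. Take a normal violation with the least number $K$ of happenings that consist of ends. Erase all occurrences that never end. If several occurrences of one action end together, keep one, remove the ends of the others, and replace their starts by instantaneous actions. No state changes. Restoring normal form inserts only legal states and leaves $K$ unchanged.

Number the happenings of ends backwards from $1$ to $K$. Let $\mathbf x_j\in\mathbb N^{m+|\mathcal Z|}$ record the numbers of running occurrences and the weights just before happening $j$. Every running occurrence ends in one of the remaining $j$ such happenings, so $\|\mathbf x_j\|_\infty\le j$.

Suppose that $j<j'$ and $\mathbf x_j\le\mathbf x_{j'}$. Stop just before happening $j'$ and erase occurrences until the counts agree with $\mathbf x_j$. Jump to the state preceding happening $j$, which is conservative by Lemma 4, and resume from there. After restoring normal form, this is a violation with smaller $K$, a contradiction. Hence $K\le F_\omega(\pi(m+|\mathcal Z|))$.

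The violation has at most $mK$ durative occurrences, and each block of consecutive instantaneous actions can be replaced by one conservative jump. By Lemma 5(2), exhaustive search for a violation of this size decides robustness. Its elementary overhead stays within the Ackermann class.

*Upper bound in item 3.* A state and a set of running actions occupy polynomial space. Guess a plan one happening at a time, dividing happenings as in Lemma 5, and record whether an illegal state has appeared. Savitch's theorem gives membership in PSPACE. ∎

**Proof of Corollary 16.** The local checks take logarithmic space. Theorem 12 and the closure of NL under complement therefore give membership.

If $M$ has no counters, $D_1(M)$ does not mention $Z_2$, and Proposition 15 holds for $\mathcal Z=\{Z_1\}$. It reduces directed reachability to non-robustness in logarithmic space. If $M$ is moreover a simple path, Step 2 shows that every violation uses every action. All proper subsets of $D_1(M)$ are then robust. ∎

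**Proof of Theorem 18.** We express the existence of groundings that pass a local check as a polynomial-size disjunction of Horn formulas.

*Unknowns.* Represent the at most two actions by schemas with disjoint groups of variables. Add a third group of at most $k+2$ variables, naming an instantiation $Z$ and at most two distinct *witness atoms* in it. There are polynomially many choices for the template components of these atoms and for the equalities within this group. We enumerate them, so each group can be assumed to be grounded injectively.

Up to renaming objects, a grounding is now an equivalence relation on the variables that separates the members of each group. Every such relation can be realised in $\mathcal O$. Use one propositional unknown for each equality. The equivalence axioms and injectivity are Horn clauses.

Equality of two atoms is a conjunction of equalities, or is false. The same holds for membership of an atom in $Z$ through a given component. Their negations are Horn clauses. Non-interference and consistency are therefore Horn conditions.

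*Conflicts.* Say that two literals *conflict* if they are complementary, or are distinct atoms of a common member of $\mathcal Z$. A set of literals holds in some legal state exactly when it has no conflict.

Absence of a conflict is a Horn condition. For each pair of components, it says that equality of the fixed arguments implies equality of the atoms. For a single instantiation, the premise also says that these arguments are those of $Z$. Whether the fixed arguments of one atom are distinct is read off within its group.

*Enabling.* If $H$ consists of ends, then $Req(R,H)=Inv(R)\cup Pre(H)$. If $H=\{b^{st}\}$, we add $Inv(b)\setminus Post(b^{st})$, which is computed within one schema. In both cases, Lemma 7 gives a Horn formula.

For two simultaneous non-interfering starts, we claim that an enabling state exists exactly when:

1. $Pre(H)$ has no conflict;
2. $Post(H)\cup Inv(R')$ has no conflict;
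3. any $\ell\in Inv(R')$ that conflicts with some $\ell'\in Pre(f)$, where $f\in H$, belongs to $Post(f)$.

These conditions make $Req(\emptyset,H)$ free of conflicts, so they are sufficient. Conditions 1 and 2 are necessary because the enabling state and its successor are legal. For 3, the literal $\ell$ is false beforehand, so one of the starts makes it true. If the start other than $f$ did so, it would either interfere with $f$ or make two atoms of one instantiation true, contrary to strong safety.

Given 2, condition 3 is also Horn. A conflict of complementary literals is permitted exactly when the complement of $\ell'$ belongs to $Post(f)$. A conflict within an instantiation containing $\ell'$ is permitted exactly when $f$ adds an atom of that instantiation, since by 2 this atom must be $\ell$. Both tests are internal to the schema of $f$. We forbid all remaining conflicts as above.

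*Side conditions.* These never concern simultaneous starts. A witness atom is true afterwards if it equals an added atom, which we enumerate. Otherwise it must differ from all deleted atoms, and we include it in $Req$. A collision needs two witness atoms. A full successor in (R1) needs one. In (R4) it needs one, together with the absence of conflicts among the added atoms.

The enabling state can be chosen empty exactly when no positive atom of the enlarged $Req$ lies in $Z$. The restriction in (V3) holds exactly when the state is empty or some positive over all literal, which we enumerate, lies in $Z$. All these conditions are Horn.

*Item 1.* Each condition of Theorem 9 combines a bounded number of local checks on the same groundings. Horn satisfiability is polynomial, so we can test all schemas and pairs of schemas.

*Item 2.* Actions that mention no atom of $Z$ can be discarded, since their fragments can be replaced by conservative instantaneous actions. Every remaining action maps the fixed variables of some literal, through some component, to the $k$ objects of $Z$. By injectivity, the schema and this tuple of variables determine the action up to a permutation of $\mathcal O$ fixing those objects. There are thus polynomially many orbits, and derivability of $\langle a,\bullet\rangle$ depends only on the orbit of $a$.

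A fact $\langle a,b\rangle$ is produced by (R2) or (R3) and used by (R4) or (V3). Compose each producing rule with each use. Each composition combines a bounded number of local checks on the same two groundings, and can be decided for each pair of orbits as above. Together with (R1), (V1) and (V2), this reduces Theorem 12 to reachability in a graph on the orbits. ∎
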